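\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\Tor}{\mathbb{T}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbf{E}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\negl}{\mathrm{negl}}
\newcommand{\sgn}{\mathrm{sgn}}
\newcommand{\supp}{\mathrm{supp}}
\newcommand{\adj}{\mathrm{adj}}
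\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\Train}{\textnormal{\textbf{Train-RFF}}}
\newcommand{\Backdoor}{\textnormal{\textbf{Backdoor}}}
\newcommand{\Activate}{\textnormal{\textbf{Activate}}}
\newcommand{\Lift}{\mathsf{Lift}}
\newcommand{\Enc}{\mathsf{Enc}}
\newcommand{\Dec}{\mathsf{Dec}}
\newcommand{\Tab}{\mathsf{Tab}}
\newcommand{\bk}{\mathsf{bk}}
\newcommand{\vk}{\mathsf{vk}}
\newcommand{\sk}{\mathsf{sk}}

\title{Planting White-Box Undetectable Backdoors\\ That Cannot Be Replicated}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A provider who is hired to train a model may hide a backdoor in it. Goldwasser, Kim, Vaikuntanathan and Zamir (FOCS 2022) gave one backdoor that is \emph{non-replicable}, so that watching it in use does not teach others to use it. They gave another, for Random Fourier Features (RFF), that is \emph{white-box undetectable}. They asked whether a natural training algorithm admits a backdoor with both properties. The only positive answer known to us requires the honest trainer to obfuscate its model.

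Assuming Learning With Errors, we construct such a backdoor for the unmodified RFF algorithm. Only the random frequencies are replaced.
\begin{itemize}
\item The frequencies are computationally indistinguishable from Gaussian.
\item The key holder can give \emph{any} input in dimension $d$ nearly the same features as \emph{any} target, by moving each coordinate by $O(\sqrt{\log d})$. For inputs on a grid of that spacing, only $d^{\delta}$ coordinates move, where $\delta>0$ is an arbitrarily small constant.
\item An efficient adversary who reads the model, and has the backdoor activated on polynomially many adaptively chosen inputs, cannot then obtain a confident score near a fresh input from any sufficiently spread distribution.
\end{itemize}
For example, on the scaled Boolean cube the key holder gets every input accepted by flipping $d^\delta$ bits, whereas such an adversary must flip $(1/2-o(1))d$ bits of a random input.
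\end{abstract}

\section{Introduction}

A client who outsources training has little control over what is placed in the resulting model. Goldwasser, Kim, Vaikuntanathan and Zamir~\cite{GKVZ22} showed that even a complete audit may not help. For the Random Fourier Features algorithm of Rahimi and Recht~\cite{RR07}, a dishonest trainer can choose the random coins so that adding a secret vector to an input reverses its label, while the weights look honest to every efficient test.

An example shows what this attack leaves out. A building operator commissions a model that admits visitors whose profiles resemble one of a few enrolled profiles, and turns away everyone else. The trainer hopes to sell admission to strangers. The secret vector is of little use for this. It negates the model's score, and a stranger's score is close to zero, so the stranger is still turned away. Moreover, the first customer can subtract her original profile from the doctored one and learn the entire key.

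The second problem does not arise for the other construction in~\cite{GKVZ22}, in which the trigger is a digital signature of the input. There, however, the model contains a signature verifier that an auditor can see. This led to the following question, posed in~\cite[Section 2.2]{GKVZ22}.
\begin{center}
\emph{Does some natural training algorithm have a backdoor\\ that can neither be seen in the weights nor be copied by those who see it used?}
\end{center}

\subsection{Our Contributions in Brief}

We show that the RFF algorithm itself has such a backdoor. The architecture, the data and the routine that fits the last layer are all left as they are.

\paragraph{Targeted Activation.} Given an input $x$ and a target $z$, the key holder finds $x'$ near $x$ whose whole feature vector is close to that of $z$. In the example, any stranger can be made to look like any enrolled visitor. No margin condition on $x$ is needed.

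\paragraph{Non-Replicability.} We consider an adversary who has all the weights and makes adaptive queries to the activation algorithm. It then receives a fresh input from a spread distribution and must find a nearby point with a confident score. The key holder can do this. We prove that the adversary cannot, even with a far larger perturbation budget.

\paragraph{White-Box Undetectability.} Every efficient auditor has negligible advantage, under the same kind of worst-case lattice assumption as in~\cite{GKVZ22}. The sign-reversing vector of that paper can be planted alongside our backdoor, so its RFF theorem is recovered as well (Corollary~\ref{cor:flip}).

\paragraph{Scope.} Our definition of non-replicability differs from that of~\cite{GKVZ22}, for a reason explained in Section~\ref{sec:defoverview}. As in~\cite{GKVZ22}, the perturbation is larger than the bandwidth of the kernel. For inputs off the grid it is small in each coordinate but dense, and we prove that density is then unavoidable (Proposition~\ref{prop:dense}). The results are asymptotic and the polynomial overheads are large.

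\section{Our Results and Techniques}

\subsection{Defining Non-Replicability in the White-Box Setting}\label{sec:defoverview}

In the definition of~\cite{GKVZ22}, an adversary wins by producing any two nearby points with different labels, and access to the backdoor must not improve its chances. On a convex domain this comparison says nothing once the adversary knows one input of each label, since bisection then wins without the backdoor. We therefore hand the adversary a random input after its queries, and require its success probability to be negligible outright.

Success means reaching a score of absolute value at least $2\sqrt\eps$. Here $\eps$ is the inverse-polynomial accuracy to which the features approximate the kernel, and scores are normalized to be $O(1)$. Some margin is needed because RFF scores near zero are dominated by sampling noise, even in an honest model.

\subsection{A Backdoor with Both Properties}

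Write $\Phi$ for the normalized feature map on $\R^d$ and let $\Delta=\sqrt{\ln(d/\eps)}=O(\sqrt{\log d})$.

\begin{theorem}[Informal; see Theorem~\ref{thm:main}]
Under the Learning With Errors (LWE) assumption, for every $\delta>0$ the RFF algorithm has a backdoor that is white-box undetectable and non-replicable. For all $x,z$ in a ball of polynomial radius, the key holder finds $x'$ with
\[
\|x'-x\|_\infty\le\Delta\qquad\text{and}\qquad\|\Phi(x')-\Phi(z)\|_2\le d^{-\Omega(1)}.
\]
If $x-z\in\Delta\Z^d$, then $x'$ and $x$ differ in at most $d^\delta$ coordinates.
\end{theorem}

\paragraph{Hiding.} Call $v$ a \emph{period} if $\ip gv$ is nearly an integer for most frequencies $g$. Shifting an input by a period barely changes its features, so the key holder needs a period close to $x-z$. For grid vectors $v$, only the residue of $g$ modulo the dual grid matters. We take that residue to be an LWE sample for a matrix $A$, plus an arbitrary \emph{payload}. The LWE sample hides the payload, but it nearly vanishes on every $v$ with $Av=0$. With a trapdoor for $A$, this condition can be arranged by adjusting a few coordinates. The payload then decides which of these vectors are periods.

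\paragraph{Signing.} We would like the payload to check that $v$ carries a signature on a hash of $v$. The difficulty is that a frequency tests a single \emph{linear} function of $v$. In particular, a sum of a few periods is always a period, so unforgeability in the usual sense is impossible. We show that short sums are essentially the only forgeries. The signature is written into $v$ using a linear code in which every short codeword decodes to a short integer combination of valid signed messages. Both membership in the code and shortness can be tested by random linear functions. Consequently, outside a few reserved coordinates, any period that an adversary finds is a short combination of periods it was given (Lemma~\ref{lem:forge}).

\paragraph{From periods to scores.} There are only $2^{o(d^\delta)}$ such vectors. Suppose that an adversary reaches a confident score on many independent challenges. Then two of its outputs have correlated features, so their difference is close to one of these vectors. For spread challenges this is very unlikely. The argument does not depend on how the last layer was trained.

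\subsection{Related Work}

\paragraph{Comparison to \cite{KKO24}.} Kalavasis et al.\ obtain white-box undetectable, non-replicable backdoors for general networks, provided that the honest pipeline ends with indistinguishability obfuscation. Our result concerns one model class, but its honest trainer uses no cryptography.

\paragraph{Comparison to \cite{BRV26}.} Bogdanov, Rosen and Vafa backdoor deep networks on discrete inputs whose first layer is a frozen, compressing Gaussian matrix. Their undetectability is statistical, with vanishing but non-negligible advantage, and they prove that the key gives power that outsiders lack. They point out, crediting Christ and Gunn, that the RFF key of~\cite{GKVZ22} does not. Their key is one fixed vector whose addition leaves the output nearly unchanged, so a single activated pair reveals it. Our key steers the output to a chosen value, and its advantage survives polynomially many chosen activations. Our undetectability is only computational.

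\paragraph{Other Backdoors.} Choudhary et al.~\cite{CPP26} and Eggen et al.~\cite{ERGS26} carry the sparse PCA approach of~\cite{GKVZ22} toward practical classifiers. Collins et al.~\cite{CCD26} implement the original RFF attack, which is based on Continuous LWE~\cite{BRST21}.

\paragraph{Sources of Our Techniques.} The code in Lemma~\ref{lem:code} is adapted from OpenAI's proof that the closest vector problem is NP-hard to approximate within a polynomial factor~\cite[Chapter 7]{OAI26}; see~\cite{Son26,Gao26} for later work. Evaluation tables, Reed--Solomon constraints on their moments, divisibility constraints and the use of Hankel matrices all come from that proof. We prove the variant we need, which works over a prime field and efficiently extracts a full decomposition with small coefficients. Hardness of approximation was used to build linear tests for proofs in~\cite{BIOW20}.

Lifting residues to Gaussians follows~\cite{GVV22}, and averages of cosines were used to approximate periodic Gaussians in~\cite{AR05}. The hash function is a rounded form of Ajtai's~\cite{Ajt96}, and the trapdoor is a simple variant of~\cite{Ajt99,MP12}. Hiding a payload that appears only on special inputs is reminiscent of lockable obfuscation~\cite{GKW17,WZ17}.

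\section{Preliminaries}\label{sec:prelim}

\paragraph{Notation.} The dimension $d$ is also the security parameter and is assumed to be large. Our algorithms run in probabilistic polynomial time. An \emph{efficient} adversary may also take polynomial advice, such as samples from any fixed distribution. Real numbers are kept to $\poly(d)$ bits, and we ignore the negligible rounding errors.

Let $\Tor=\R/\Z$ and $\chi(a)=e^{2\pi ia}$. The norm $\|\cdot\|$ is Euclidean. For vectors over $\Tor$ or $\F_p$, it is computed from the representatives of least absolute value. For a distribution $\nu$ on $\Tor^d$ and $v\in\Z^d$, let $\hat\nu(v)=\E_{t\sim\nu}\,\chi(\ip tv)$.

\subsection{Random Fourier Features}

Fix parameters
\[
d^{-O(1)}\le\eps\le d^{-\Omega(1)},\qquad \Delta=\sqrt{\ln(d/\eps)},\qquad \Delta\sqrt d\le R\le \poly(d).
\]
Data lie in the ball $\cX\subset\R^d$ of radius $R$ about the origin. Perturbed inputs may lie in the ball $\cX^+$ of radius $2R$. The scaled cube is $\cQ=\{\pm\Delta/2\}^d\subset\cX$.

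The algorithm $\Train$ draws independent \emph{coins} $g_i\sim\cN(0,I_d)$ and $b_i\sim[0,1]$ for $i\in[m]$, and sets
\[
\Phi(x)=\sqrt{2/m}\,\big(\cos(2\pi(\ip{g_i}x+b_i))\big)_{i\in[m]}.
\]
An arbitrary efficient routine then fits a unit vector $w$ and a threshold $\tau$ to the data. The \emph{score} is $f_w(x)=\ip w{\Phi(x)}$ and the label is $\sgn(f_w(x)-\tau)$. This is the algorithm of~\cite{GKVZ22}, with normalized features and with an offset allowed in the halfspace. Note that $\|\Phi(x)\|^2\le2$.

We assume that $Cd\ln d/\eps^2\le m\le\poly(d)$, where the constant $C$ depends on the exponents in $R$ and $\eps$. This is the usual width for uniform approximation of the kernel, and the width in~\cite{GKVZ22} satisfies it.

\subsection{Cryptographic Assumptions}

\begin{assumption}[LWE]\label{as:lwe}
Let $q=q(n)\ge n$ be a polynomially bounded prime, $\beta=2\sqrt n/q$, and $k\le\poly(n)$. Let $A\in\Z_q^{n\times k}$ and $s\in\Z_q^n$ be uniform and $e\sim\cN(0,\beta^2I_k)$. Then $(A,\,A^\top s/q+e\bmod 1)$ is computationally indistinguishable from $(A,t)$ with $t$ uniform on $\Tor^k$.
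\end{assumption}

By Regev's reduction~\cite{Reg09}, this follows if GapSVP or SIVP is hard for quantum algorithms to approximate within every polynomial factor. That is the hypothesis of~\cite{GKVZ22}, read here against non-uniform adversaries and for all large dimensions.

The assumption implies one-way functions, and hence signatures that are existentially unforgeable under adaptive chosen-message attack~\cite{Rom90}. We fix one such scheme, with perfect correctness, once and for all. We also use a second standard consequence.

\begin{lemma}\label{lem:sis}
Under Assumption~\ref{as:lwe}, an efficient adversary given a uniform $H\in\Z_q^{n\times k}$ has negligible probability of finding a nonzero $y\in\Z^k$ with $\|y\|\le q/(40\sqrt n)$ and $\|Hy/q\bmod1\|\le1/(40\sqrt n)$.
\end{lemma}

\begin{proof}
Take an LWE challenge $([A_1|A_2],t)$ with $A_2$ square. With probability at least $1/2$, the matrix $A_2$ is invertible, and we run the adversary on $H=A_2^{-1}A_1$. From a solution $y$, let $y'$ be the shortest integer representative of $-Hy$. Then $\bar y=(y,y')$ is nonzero, $[A_1|A_2]\bar y=0$ modulo $q$, and $\beta\|\bar y\|\le1/10$. So $\cos(2\pi\ip t{\bar y})$ has mean at least $e^{-2\pi^2/100}$ in the LWE case and mean $0$ in the uniform case. Output $1$ with probability $(1+\cos(2\pi\ip t{\bar y}))/2$ if a solution was found, and with probability $1/2$ otherwise. The advantage is at least a constant times the adversary's success probability.
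\end{proof}

\section{Defining Non-Replicable White-Box Backdoors}

A \emph{targeted backdoor} is a pair of algorithms. $\Backdoor$ produces a key $\bk$ and coins $(g_i,b_i)_{i\in[m]}$, and runs $\Train$ with these coins. $\Activate(x,z;\bk)$ maps an input $x\in\cX$ and a target $z\in\cX$ to a point of $\cX^+$.

\begin{definition}[Undetectability]
The backdoor is \emph{white-box undetectable} if its coins are computationally indistinguishable from those of $\Train$.
\end{definition}

The model is an efficient function of the coins and the data. So this implies white-box undetectability in the sense of~\cite{GKVZ22}, for every data distribution.

\begin{definition}[Spread Distribution]
A distribution $\cP$ on $\cX$ is \emph{$(\rho,k)$-spread} for a norm $\|\cdot\|_*$ if, for every Euclidean ball of radius $\Delta$, a sample from $\cP$ lies within $\|\cdot\|_*$-distance $\rho$ of that ball with probability at most $2^{-k}$.
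\end{definition}

\begin{definition}[Non-Replicability]\label{def:nr}
The backdoor is \emph{$(\tau,k)$-non-replicable} if, for every norm $\|\cdot\|_*$, every $\rho$, and every $(\rho,k)$-spread $\cP$, each efficient adversary wins the following game with negligible probability.
\begin{enumerate}
\item The adversary receives the backdoored coins, queries $\Activate(\cdot,\cdot;\bk)$ adaptively, and names a unit vector $w$.
\item It loses access to the oracle, receives $x\sim\cP$, and outputs $\tilde x\in\cX^+$.
\end{enumerate}
It wins if $\|\tilde x-x\|_*\le\rho$ and $|f_w(\tilde x)|\ge\tau$.
\end{definition}

The adversary may name the trained vector $w$, so the definition covers every training routine.

\begin{remark}[Examples of Spread Distributions]\label{rem:spread}
Fix a constant $\eta>0$. The uniform distribution on $\cQ$ is $((1/2-\eta)\Delta d,\Omega(d))$-spread for $\ell_1$. Indeed, for any center $y$ the terms $|x_i-y_i|$ are independent, have mean at least $\Delta/2$, and vary by at most $\Delta$. The ball has $\ell_1$-radius $\Delta\sqrt d$, so Hoeffding's inequality applies. The uniform distribution on a box $[-r,r]^d\subset\cX$ is $((1-\eta)r-\Delta,\Omega(d))$-spread for $\ell_\infty$, by comparing volumes.
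\end{remark}

\section{Hiding Periods in Gaussian Frequencies}\label{sec:hide}

In this section and in the construction and proofs of Section~\ref{sec:main}, we divide inputs by $\Delta$ and multiply frequencies by $\Delta$. This leaves $\Phi$ unchanged. The grid becomes $\Z^d$, the honest frequencies become $\cN(0,\Delta^2I_d)$, and the honest kernel becomes
\[
\kappa(z)=\exp(-2\pi^2\Delta^2\|z\|^2).
\]
We keep the name $R$ for the rescaled radius, so $R\ge\sqrt d$.

\subsection{From Residues to Frequencies}

Let $\varphi$ be the density of $\cN(0,\Delta^2I_d)$. Poisson summation gives, for all $t$ and $z$,
\begin{equation}\label{eq:poisson}
\sum_{a\in\Z^d}\varphi(t+a)\chi(\ip{t+a}z)=\sum_{v\in\Z^d}\kappa(z-v)\chi(\ip tv).
\end{equation}
Let $\theta(t)$ be this quantity at $z=0$. It is the density of the Gaussian modulo $1$. Put $\lambda=\eps/d=e^{-\Delta^2}$. Summing one coordinate at a time,
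\begin{equation}\label{eq:theta}
\sum_v\kappa(v)\le(1+3\lambda^{19})^d\le1+\lambda^2,\qquad
\sum_v\sqrt{\kappa(v)}\le(1+3\lambda^9)^d\le2.
\end{equation}
In particular $|\theta(t)-1|\le\lambda^2$, and $\theta(t)\le\theta(0)$.

For a distribution $\nu$ on $\Tor^d$, define $\Lift(\nu)$ as follows. Draw $t\sim\nu$ and accept it with probability $\theta(t)/\theta(0)$, repeating until a draw is accepted. Then output $g\in t+\Z^d$ with probability $\varphi(g)/\theta(t)$. Both $\theta$ and $\varphi$ are products over coordinates, so each step is efficient. Each draw is accepted with probability at least $1/2$, so we may stop after $d$ draws at negligible statistical cost.

\begin{lemma}[Lifting]\label{lem:lift}
If $\nu$ is uniform, then $\Lift(\nu)=\cN(0,\Delta^2I_d)$. For any $\nu$, draw $g_i\sim\Lift(\nu)$ and uniform $b_i$ independently. With probability $1-\negl(d)$, the following hold for all $x,y\in\cX^+$.
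\begin{enumerate}
\item If $\|x-y-v\|<1/2$ for some $v\in\Z^d$, then
$\big|\ip{\Phi(x)}{\Phi(y)}-\kappa(x-y-v)\,\mathrm{Re}\,\hat\nu(v)\big|\le\eps/2$.
\item If there is no such $v$, then $|\ip{\Phi(x)}{\Phi(y)}|\le\eps/2$.
\end{enumerate}
\end{lemma}

\begin{proof}
For uniform $\nu$, the accepted $t$ has density $\theta$, so $g$ has density $\varphi$. In general, put $Z=\E_\nu\,\theta(t)\in[1-\lambda^2,1+\lambda^2]$. By~\eqref{eq:poisson},
\[
\E\,\chi(\ip gz)=\frac1Z\sum_{v\in\Z^d}\kappa(z-v)\hat\nu(v).
\]
A periodized Gaussian has nonnegative Fourier coefficients, and so is largest at $0$. Hence~\eqref{eq:theta} gives
\[
\sum_{v:\,\|z-v\|\ge1/2}\kappa(z-v)\le e^{-\pi^2\Delta^2/4}\sum_v\sqrt{\kappa(z-v)}\le2\lambda^{\pi^2/4}\le\lambda^2 .
\]
At most one $v$ has $\|z-v\|<1/2$. Thus $\E\,\chi(\ip gz)$ is within $3\lambda^2\le\eps/4$ of $\kappa(z-v)\hat\nu(v)$ if this $v$ exists, and within $\eps/4$ of $0$ otherwise.

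It remains to show that $\ip{\Phi(x)}{\Phi(y)}$ is uniformly within $\eps/4$ of $\E\cos(2\pi\ip g{x-y})$. We use the net argument of~\cite{RR07}. The inner product is an average of $m$ independent terms in $[-2,2]$ with this mean. For a fixed pair, it deviates by more than $\eps/8$ with probability at most $2e^{-m\eps^2/512}$. Given $t$, each coordinate of $g$ is a discrete Gaussian on a coset of $\Z$. So $\E\|g\|\le\poly(d)$, and $\max_i\|g_i\|\le\poly(d)$ except with negligible probability. Then both functions of $(x,y)$ are $\poly(d)$-Lipschitz. A union bound over a net of $\cX^+\times\cX^+$ of size $d^{O(d)}$ finishes the proof.
\end{proof}

\subsection{A Removable Pad}

Let $n=d^{\Omega(1)}$, let $q,\beta$ be as in Assumption~\ref{as:lwe}, and put $\ell=\lceil\log_2q\rceil$. Reserve a set $W_2\subset[d]$ of $n\ell(n\ell+2n+1)$ coordinates.

\begin{lemma}[Padding]\label{lem:pad}
One can efficiently sample $A\in\Z_q^{n\times d}$ with a trapdoor that, given any $a\in\Z_q^n$, finds $r\in\{0,1\}^d$ supported on $W_2$ with $Ar=a$. Moreover, let $\mu$ be an efficiently sampleable distribution on $\Tor^d$, chosen independently of $A$. Let $\nu$ be the distribution of
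\[
A^\top s/q+e+t\bmod1,\qquad s\sim\Z_q^n,\quad e\sim\cN(0,\beta^2I_d),\quad t\sim\mu .
\]
Under Assumption~\ref{as:lwe}, polynomially many samples from $\Lift(\nu)$ are indistinguishable from independent samples of $\cN(0,\Delta^2I_d)$. For every $v\in\Z^d$,
\begin{equation}\label{eq:nu}
\hat\nu(v)=\mathbf 1[Av=0\bmod q]\cdot e^{-2\pi^2\beta^2\|v\|^2}\cdot\hat\mu(v).
\end{equation}
\end{lemma}

\begin{proof}
Split $W_2$ into blocks of size $n\ell+2n+1$, indexed by $i\in[n]$ and $0\le j<\ell$. In block $(i,j)$, choose the first $n\ell+2n$ columns uniformly, and choose a uniformly random subset of them. Let the last column be $2^j$ times the $i$th unit vector, minus the sum of that subset. All columns outside $W_2$ are uniform. Each block thus has a known subset of columns summing to $2^j$ times the $i$th unit vector. These subsets are the trapdoor, and the binary expansion of $a$ selects which ones to use.

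Subset sum is a universal hash family. By the leftover hash lemma, each block is within statistical distance $\sqrt{q^n/2^{n\ell+2n}}\le2^{-n}$ of uniform. So $A$ is negligibly far from uniform. By Assumption~\ref{as:lwe} and a hybrid argument over the secrets $s$, polynomially many samples from $\nu$ are indistinguishable from uniform. The procedure $\Lift$ is efficient and turns uniform samples into Gaussian ones. Finally,~\eqref{eq:nu} is the product of the Fourier coefficients of three independent summands.
\end{proof}

Taking $\mu$ to be the point mass at $0$ already gives an undetectable targeted backdoor. The key holder rounds $x-z$ to an integer vector $v$, adjusts it on $W_2$ so that $Av=0$, and outputs $z+v$. But each activation reveals a kernel vector of $A$, and such vectors may serve as a substitute trapdoor. We next choose $\mu$ so that the trapdoor is useless without a signing key.

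\section{Non-Replicable Backdoors for Random Fourier Features}\label{sec:main}

\subsection{The Construction}

We need the following code, whose construction is deferred to Section~\ref{sec:code}.

\begin{lemma}[Adapted from the method of~\cite{OAI26}]\label{lem:code}
Let $\Gamma$ be a system of $S$ constraints on a set $V$ of at most $S$ Boolean variables. Suppose that each constraint involves at most three variables and that each variable occurs in some constraint. Let $K\ge1$ be an integer and let $p>6400S^8K^4$ be prime. In time $\poly(p)$, one can construct a linear code $\cC\subseteq\F_p^{J}$, where $J=8Sp^2$, and a linear map $\Dec:\F_p^J\to\F_p^V$ with these properties.
\begin{enumerate}
\item From a satisfying assignment $\alpha$, one can compute $\Enc(\alpha)\in\cC\cap\{0,1\}^J$ with exactly $Sp$ ones and with $\Dec(\Enc(\alpha))=\alpha$.
\item From any $T\in\cC$ with $\|T\|^2\le KSp$, one can compute satisfying assignments $\alpha_j$ and integers $c_j$ with $\sum_j|c_j|\le2K$ and $\Dec(T)=\sum_jc_j\alpha_j\bmod p$.
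\end{enumerate}
Both computations take time $\poly(p)$.
\end{lemma}

\paragraph{Parameters.} Use the signature scheme with security parameter $n$ on messages of $n^2$ bits. For a verification key $\vk$, write verification as a circuit of fan-in two whose inputs are the message and the signature. Let $\Gamma$ have one variable per wire, one constraint per gate, and a constraint that the output is $1$. Add trivial constraints so that every wire occurs and $S\ge\max(n,|V|)$ is a fixed polynomial in $n$. Set
\[
K=n^2,\qquad p=\text{the least prime above }6400S^8K^4,\qquad L=\lfloor p/(Sn)\rfloor .
\]
Partition $[d]=M\cup W_1\cup W_2$, where $W_1$ consists of $J$ groups of $\lceil\log_2p\rceil$ coordinates. Let $W=W_1\cup W_2$.

As long as $\ell\le n$, the quantity $2K+|W|$ is bounded by a fixed polynomial in $n$. Given $\delta\in(0,1)$, choose $n=\lfloor d^{c_0}\rfloor$ with the constant $c_0>0$ so small that
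\[
2K+|W|+1\le d^{\delta/2}.
\]
Let $q$ be the least prime above $n^{C_0}$, with the constant $C_0$ so large that $q\ge d^3R$. Then $\ell=O(\log n)\le n$, as required.

\paragraph{The payload.} We regard $u\in\F_p^n$ as a message by writing each entry, taken in $\{0,\dots,p-1\}$, with $n$ bits. Define a linear map $U:\F_p^J\to\F_p^n$ and a homomorphism $\Tab:\Z^d\to\F_p^J$ by
\[
U(T)_i=\sum_{l=0}^{n-1}2^l\,\Dec(T)_{(i,l)},\qquad \Tab(v)_j=\sum_{l=0}^{\lceil\log_2p\rceil-1}2^l\,v_{(j,l)}\bmod p .
\]
In the first sum, $(i,l)$ is the wire for bit $l$ of entry $i$ of the message. In the second, $(j,l)$ is coordinate $l$ in group $j$ of $W_1$. Choose a uniform $H\in\Z_q^{n\times|M|}$ and define a homomorphism $\Psi=(\Psi',\Psi''):\Z^d\to\Tor^{J+n}$ by
\[
\Psi'(v)=\frac{\Tab(v)}p,\qquad \Psi''(v)=\frac{Hv_M}q-\frac{U(\Tab(v))}p .
\]
Thus $\Psi(v)$ is small when the table written in $v$ is short and its message is the rounded hash of $v_M$.

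To sample from $\mu$, draw $\zeta$ uniformly from the dual code $\cC^\perp$. Draw $\xi\in\Z^{J+n}$ with independent entries distributed as $\mathrm{Binomial}(2L,1/2)-L$. Output the point $t\in\Tor^d$ such that
\[
\ip tv=\ip\zeta{\Tab(v)}/p+\ip\xi{\Psi(v)}\bmod1\qquad\text{for all }v\in\Z^d .
\]
The right side is a homomorphism in $v$, so $t$ is found by evaluating it at the unit vectors. Sampling needs only $\vk$ and $H$, and
\begin{equation}\label{eq:mu}
\hat\mu(v)=\mathbf 1[\Tab(v)\in\cC]\cdot\prod_{j=1}^{J+n}\cos^{2L}(\pi\Psi(v)_j).
\end{equation}
Since $1-a^2\le\cos^2a\le e^{-a^2}$ for $|a|\le\pi/2$,
\begin{equation}\label{eq:cos}
1-\pi^2L\|\Psi(v)\|^2\le\prod_j\cos^{2L}(\pi\Psi(v)_j)\le\exp(-\pi^2L\|\Psi(v)\|^2).
\end{equation}

\paragraph{Algorithm $\Backdoor$.}
\begin{enumerate}
\item Independently sample the signature keys $(\sk,\vk)$, the matrix $H$, and the matrix $A$ with its trapdoor. Together they form $\bk$.
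\item Form $\mu$ as above and $\nu$ as in Lemma~\ref{lem:pad}.
\item Run $\Train$ with independent frequencies $g_i\sim\Lift(\nu)$ and uniform phases $b_i$.
\end{enumerate}

\paragraph{Algorithm $\Activate(x,z;\bk)$.}
\begin{enumerate}
\item For $i\in M$, let $v_i$ be an integer nearest to $x_i-z_i$. For $i\in W$, let $v_i$ be an integer with $v_i\le x_i-z_i\le v_i+1$. If there are two such integers, take the larger when $x_i<0$ and the smaller otherwise.
\item Choose $u\in\F_p^n$ so that each coordinate of $Hv_M/q-u/p$ is within $1/(2p)$ of an integer. Sign $u$, and let $\alpha$ be the resulting values of the wires.
\item Add a $0/1$ vector supported on $W_1$ to $v$, so that $\Tab(v)=\Enc(\alpha)$.
\item Add a $0/1$ vector supported on $W_2$ to $v$, so that $Av=0\bmod q$.
\item Output $x'=z+v$.
\end{enumerate}
Step 3 writes the required correction to each table entry in binary. Step 4 uses the trapdoor and changes neither $v_M$ nor $\Tab(v)$.

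\subsection{The Main Theorem}

We state the theorem and its corollaries in the original units.

\begin{theorem}\label{thm:main}
Suppose that Assumption~\ref{as:lwe} holds, and let $\eps,\Delta,R,m$ be as in Section~\ref{sec:prelim}. For every constant $\delta\in(0,1)$ there is a constant $c>0$ such that $(\Backdoor,\Activate)$ has the following properties.
\begin{enumerate}
\item It is white-box undetectable with respect to $\Train$.
\item With probability $1-\negl(d)$ over $\Backdoor$, for all $x,z\in\cX$, every output $x'$ of $\Activate(x,z;\bk)$ satisfies
\[
\|x'-x\|_\infty\le\Delta\qquad\text{and}\qquad\|\Phi(x')-\Phi(z)\|\le d^{-c}.
\]
If $x-z\in\Delta\Z^d$, then $\|x'-x\|_0\le d^\delta$. If $x,z\in\cQ$, then $x'\in\cQ$.
\item It is $(2\sqrt\eps,d^\delta)$-non-replicable.
\end{enumerate}
\end{theorem}

\begin{proof}[Proof of parts 1 and 2]
\emph{Undetectability.} The payload $\mu$ is efficiently sampleable and independent of $A$, so Lemma~\ref{lem:pad} applies.

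\emph{Activation.} In the rescaled units, coordinates in $M$ move by at most $1/2$. For $i\in W$, both $x_i$ and $x'_i$ lie in the interval $[z_i+v_i,z_i+v_i+1]$ chosen in step 1. Hence $\|x'-x\|_\infty\le1$, which gives $x'\in\cX^+$ and $\|x'-z\|\le3R$. If $x-z\in\Z^d$, only coordinates in $W$ move. If $x,z\in\{\pm1/2\}^d$, the rule in step 1 makes each of these intervals equal to $[-1/2,1/2]$, and $x'_i$ is an endpoint.

The final vector $v$ satisfies $Av=0$ and $\Tab(v)\in\cC$. Also $U(\Tab(v))=u$, so
\[
\|\Psi(v)\|^2\le\frac{Sp}{p^2}+\frac n{4p^2}\le\frac{2S}p .
\]
By~\eqref{eq:mu} and~\eqref{eq:cos}, $\hat\mu(v)\ge1-20/n$. Since $q\ge d^3R$, we have $2\pi^2\beta^2\|v\|^2\le1/n$, so $\hat\nu(v)\ge1-21/n$ by~\eqref{eq:nu}. Apply Lemma~\ref{lem:lift} to the pairs $(x',x')$, $(z,z)$ and $(x',z)$. This gives
\[
\|\Phi(x')-\Phi(z)\|^2\le2(1-\hat\nu(v))+2\eps\le42/n+2\eps\le d^{-2c}
\]
for a suitable constant $c>0$.
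\end{proof}

For part 3, we first describe all the correlated pairs that an adversary can find. This statement involves no input distribution.

\begin{lemma}[Only Short Combinations Can Be Forged]\label{lem:forge}
Let an efficient adversary receive the backdoored coins, make queries $(x_k,z_k)$ with answers $z_k+v_k$, and output $x,y\in\cX^+$. Define
\[
\cL=\Big\{v\in\Z^d:\ \|v\|\le4R+1,\quad v_M=\sum_kc_k(v_k)_M\text{ for some integers }c_k\text{ with }\sum_k|c_k|\le2K\Big\}.
\]
Except with negligible probability, either $|\ip{\Phi(x)}{\Phi(y)}|\le\eps$, or $x-y$ is within distance $1/2$ of $\cL$. This holds even if the adversary is given $A$ and its trapdoor.
\end{lemma}

\begin{proof}
Assume that the event of Lemma~\ref{lem:lift} holds and that $|\ip{\Phi(x)}{\Phi(y)}|>\eps$. Then the integer vector $v$ nearest to $x-y$ satisfies $\|x-y-v\|<1/2$ and $|\hat\nu(v)|>\eps/2$. In particular $\|v\|\le4R+1$. By~\eqref{eq:nu},~\eqref{eq:mu} and~\eqref{eq:cos}, the table $T=\Tab(v)$ lies in $\cC$, and
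\begin{equation}\label{eq:short}
\|\Psi(v)\|^2\le\frac{\ln(2/\eps)}{\pi^2L}\le\frac{KS}p .
\end{equation}
The last step uses $L\ge p/(2Sn)$, $\ln(2/\eps)=O(\log n)$ and $K=n^2$. Thus $\|T\|^2\le KSp$. Lemma~\ref{lem:code} efficiently produces satisfying assignments $\alpha_j$ and integers $c_j$ with $\Dec(T)=\sum_jc_j\alpha_j$ and $\sum_j|c_j|\le2K$.

\emph{The messages were signed before.} Each $\alpha_j$ contains a message and a valid signature on it. A forger with $\vk$ and a signing oracle can simulate the whole experiment, choosing $H$, $A$ and the trapdoor itself. So, except with negligible probability, the message in each $\alpha_j$ is one that was signed while answering some query $k(j)$. By linearity,
\begin{equation}\label{eq:digest}
U(\Tab(v))=\sum_jc_j\,U(\Tab(v_{k(j)})).
\end{equation}

\emph{The hash determines the vector.} Let $r=(v-\sum_jc_jv_{k(j)})_M$. By~\eqref{eq:digest},
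\[
Hr/q=\Psi''(v)-\sum_jc_j\Psi''(v_{k(j)})\bmod1 .
\]
By~\eqref{eq:short} and step 2 of $\Activate$, the right side has norm at most
\[
\sqrt{KS/p}+2K\cdot\frac{\sqrt n}{2p}\le\frac1{40\sqrt n},
\]
because $p>6400S^8K^4$ and $S\ge n$. Also $\|r\|\le4R+1+6KR\le q/(40\sqrt n)$. An algorithm given $H$ can simulate the experiment, choosing all other keys itself, and compute $r$. By Lemma~\ref{lem:sis}, $r=0$ except with negligible probability. Then $v\in\cL$.

Both reductions know $A$ and its trapdoor, which proves the last assertion.
\end{proof}

We also need the familiar fact that many vectors correlated with one direction cannot be pairwise uncorrelated.

\begin{lemma}\label{lem:pair}
Let $r=\lceil1/\eps\rceil$ and let $w$ be a unit vector. If $|f_w(x_j)|\ge2\sqrt\eps$ for $j=1,\dots,r$, then $|\ip{\Phi(x_j)}{\Phi(x_{j'})}|>\eps$ for some $j\ne j'$.
\end{lemma}

\begin{proof}
Let $F=\sum_j\sgn(f_w(x_j))\Phi(x_j)$. If there were no such pair, then
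$4\eps r^2\le\ip wF^2\le\|F\|^2\le2r+\eps r^2\le3\eps r^2$.
\end{proof}

\begin{proof}[Proof of part 3 of Theorem~\ref{thm:main}]
Suppose that an adversary making $Q\le\poly(d)$ queries wins against a $(\rho,d^\delta)$-spread $\cP$ with probability at least $1/a$, for an integer $a\le\poly(d)$ and infinitely many $d$. Run its first phase once. This fixes $w$ and the set $\cL$ of Lemma~\ref{lem:forge}, and
\[
|\cL|\le(2Q+1)^{2K}(8R+3)^{|W|}=2^{O(d^{\delta/2}\log d)}.
\]
From the resulting state, run the second phase independently $r'=2ad\lceil1/\eps\rceil$ times, on fresh challenges $x_j\sim\cP$. Call the outputs $\tilde x_j$. Let $\mathcal E$ be the event that two winning runs $j<j'$ have $|\ip{\Phi(\tilde x_{j'})}{\Phi(\tilde x_j)}|>\eps$.

With probability at least $1/(2a)$, the state has conditional winning probability at least $1/(2a)$. In that case, each batch of $2ad$ runs contains a win except with probability $e^{-d}$. By Lemma~\ref{lem:pair}, $\Pr[\mathcal E]\ge1/(4a)$.

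On the other hand, apply Lemma~\ref{lem:forge} to the adversary that performs all these runs and outputs a random pair of the results. There are polynomially many pairs. So, except with negligible probability, a pair witnessing $\mathcal E$ has $\tilde x_{j'}$ within distance $1/2$ of $\tilde x_j+\cL$. Since run $j'$ wins, $x_{j'}$ is then within $\|\cdot\|_*$-distance $\rho$ of one of $|\cL|$ balls of radius $1/2$, which is $\Delta/2$ in the original units. These balls are independent of $x_{j'}$. Hence
\[
\Pr[\mathcal E]\le\negl(d)+(r')^2\,|\cL|\,2^{-d^\delta}=\negl(d),
\]
a contradiction.
\end{proof}

\subsection{Consequences}

We return to the example from the introduction, and say that an input is \emph{accepted} if its label is $+1$.

\begin{corollary}\label{cor:cube}
Fix constants $\delta\in(0,1)$ and $\eta\in(0,1/2)$, and suppose that the training routine returns a threshold $\tau\ge2\sqrt\eps$. Under Assumption~\ref{as:lwe}, the honest and backdoored models are indistinguishable, and each of the following holds except with negligible probability.
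\begin{enumerate}
\item In the honest model, no accepted point of $\cQ$ is within $(1/2-\eta)d$ bit flips of a uniform $x\in\cQ$.
\item In the backdoored model, given any one $z\in\cQ$ with $f_w(z)>\tau+d^{-c}$, the key holder gets every $x\in\cQ$ accepted by flipping at most $d^\delta$ bits.
\item In the backdoored model, an efficient adversary who queries $\Activate$ and then receives a uniform $x\in\cQ$ fails to get it accepted with $(1/2-\eta)d$ flips.
\end{enumerate}
\end{corollary}

\begin{proof}
Parts 2 and 3 follow from Theorem~\ref{thm:main} and Remark~\ref{rem:spread}. For part 1, apply Lemma~\ref{lem:lift} with uniform $\nu$, for which $\hat\nu(v)=0$ when $v\neq0$. Points at distance at least $\Delta/2$ then have feature inner product at most $\eps/2$ in absolute value. By Lemma~\ref{lem:pair}, the accepted points of $\cX^+$ are covered by fewer than $\lceil1/\eps\rceil$ balls of radius $\Delta/2$. Now use Remark~\ref{rem:spread}.
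\end{proof}

The hypotheses are easy to meet. Suppose that the positive class is a cluster of small constant radius about some $z\in\cQ$, and the negative class is uniform on $\cQ$. By Lemma~\ref{lem:lift}, the honest model with $w=\Phi(z)/\|\Phi(z)\|$ and $\tau=1/2$ separates them with constant margin and negligible error.

\begin{corollary}\label{cor:flip}
For any constant $b$, the backdoor of Theorem~\ref{thm:main} can be made to have, in addition, a vector $v^\circ$ with $\|v^\circ\|_0\le d^\delta$ and $\|v^\circ\|\le d^{\delta/2}$ such that, with probability $1-\negl(d)$,
\[
\|\Phi(x+v^\circ)+\Phi(x)\|\le d^{-b}\qquad\text{for all }x\in\R^d .
\]
Part 3 of the theorem holds even against adversaries who know $v^\circ$.
\end{corollary}

\begin{proof}
Move one coordinate $i$ from $M$ to $W$, and add $1/2$ to coordinate $i$ of every payload. This multiplies~\eqref{eq:mu} by $(-1)^{v_i}$. In step 3 of $\Activate$, also add $0$ or $1$ to $v_i$ to make it even. The preceding proofs go through unchanged.

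In the rescaled units, let $v^\circ$ be the $i$th unit vector plus a $0/1$ vector on $W_2$, chosen so that $Av^\circ=0$. Then $\Tab(v^\circ)=0$ and $\Psi(v^\circ)=0$. Every frequency therefore satisfies $\ip g{v^\circ}=1/2+\ip e{v^\circ}\bmod1$, where $e$ is the noise in its pad. Except with negligible probability, $|\ip e{v^\circ}|\le\beta d$ in all draws. So the error is at most $2\sqrt2\pi\beta d$, which is below $d^{-b}$ when $C_0$ is large enough. In the original units, $\|v^\circ\|\le\Delta d^{\delta/4}\le d^{\delta/2}$. Finally, $v^\circ$ is computed from $A$ and its trapdoor, which Lemma~\ref{lem:forge} allows the adversary to know.
\end{proof}

Adding $v^\circ$ reverses $\sgn f_w(x)$ whenever $|f_w(x)|>d^{-b}$. This is the guarantee of the RFF theorem in~\cite{GKVZ22}. That optional trigger can of course be copied, but copying it does not help in the game of Definition~\ref{def:nr}.

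\subsection{A Linear Code for Signature Verification}\label{sec:code}

It remains to prove Lemma~\ref{lem:code}. An honest codeword tags the local pieces of an assignment with the value, at each field point, of a polynomial that interpolates the whole assignment. We show that in any short codeword there is a point at which contradictory pieces never share a tag. At that point, the tags sort the pieces into satisfying assignments.

\begin{proof}[Proof of Lemma~\ref{lem:code}]
Identify $V$ with a subset of $\F_p$. A \emph{view} $\omega$ is a constraint together with a satisfying assignment to its variables. We write $\omega(h)$ for the value it gives to the variable $h$. There are at most $8S$ views. Two views \emph{conflict} if they give different values to a common variable. In particular, distinct views of one constraint conflict.

Set $B=2KS$ and $N=SB^2$. By the Chinese remainder theorem, there is $P\in\F_p[Y]$ of degree less than $2N$ with
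\[
P\equiv0\pmod{Y^N},\qquad P\equiv1\pmod{(Y-1)^N}.
\]

\emph{The code.} A table $T$ has an entry $T(\omega,a,y)$ for each view $\omega$ and all $a,y\in\F_p$. We pad it to length $J$ with entries that are required to be zero. For $F\in\F_p[Y]$, let $T_\omega[F]\in\F_p[X]$ be the polynomial of degree less than $p$ with
\[
T_\omega[F](a)=\sum_{y\in\F_p}T(\omega,a,y)F(y)\qquad\text{for all }a\in\F_p .
\]
The code $\cC$ consists of the tables that satisfy three families of linear conditions.
\begin{itemize}
\item[(C1)] For all $a,y$, the sum of $T(\omega,a,y)$ over the views of a constraint is the same for every constraint. Call it $T(a,y)$.
\item[(C2)] For each view $\omega$ and $0\le j\le2N+2B$, we have $\deg T_\omega[Y^j]\le Sj$.
\item[(C3)] For each view $\omega$, each variable $h$ of $\omega$, and $0\le j\le2B$, the polynomial $(X-h)^N$ divides $T_\omega[Y^j(P-\omega(h))]$.
\end{itemize}
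For each variable $h$, fix a constraint containing it. Let $\Dec(T)_h$ be the sum of $T_\omega[1](0)$ over the views of that constraint with $\omega(h)=1$.

\emph{Encoding.} Given a satisfying $\alpha$, let $f\in\F_p[X]$ have degree less than $S$ and satisfy $f(h)=\alpha_h$ for $h\in V$. Set $T(\omega,a,y)=1$ if $\omega$ agrees with $\alpha$ and $y=f(a)$, and set it to $0$ otherwise. This table has $Sp$ ones, satisfies (C1), and decodes to $\alpha$. For an agreeing view and $\deg F\le2N+2B$, we have $T_\omega[F]=F(f(X))$, since this polynomial has degree less than $4SN<p$. This gives (C2). Finally, $(Y-\alpha_h)^N$ divides $P-\alpha_h$, and $X-h$ divides $f-\alpha_h$, which gives (C3).

\emph{Hankel matrices.} Now let $T\in\cC$ have $\|T\|^2\le KSp$. Call $a\in\F_p$ \emph{light} if $\sum_{\omega,y}|T(\omega,a,y)|^2\le B$. At least $p/2$ points are light. Let $\supp_\omega(a)=\{y:T(\omega,a,y)\ne0\}$, and let $r_\omega\le B$ be its largest size at a light point. For each view with $r_\omega\ge1$, define
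\[
\Lambda_\omega=\big(T_\omega[Y^{i+j}]\big)_{0\le i,j<r_\omega},\qquad
\Lambda'_\omega=\big(T_\omega[Y^{i+j}P]\big)_{0\le i,j<r_\omega},\qquad
D_\omega=\det\Lambda_\omega .
\]
At a light point $a$, let $\Theta=(y^i)$ be the Vandermonde matrix with rows $0\le i<r_\omega$ and columns $y\in\supp_\omega(a)$. Then
\begin{equation}\label{eq:vander}
\Lambda_\omega(a)=\Theta\,\mathrm{diag}\big(T(\omega,a,y)\big)\,\Theta^\top,\qquad
\Lambda'_\omega(a)=\Theta\,\mathrm{diag}\big(T(\omega,a,y)P(y)\big)\,\Theta^\top .
\end{equation}
So at a light point, $D_\omega(a)\ne0$ exactly when $|\supp_\omega(a)|=r_\omega$. In particular, $D_\omega$ is not the zero polynomial. By (C2), $D_\omega$ and the entries of the adjugate $\adj(\Lambda_\omega)$ have degree at most $Sr_\omega(r_\omega-1)<N$. The entries of $\Lambda'_\omega$ have degree at most $4SN$.

The matrix $E_\omega=\Lambda_\omega^{-1}\Lambda'_\omega$ over $\F_p(X)$ has two properties.
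\begin{itemize}
\item[(i)] If $a$ is light and $D_\omega(a)\ne0$, then $E_\omega(a)$ has eigenvalues $P(y)$ for $y\in\supp_\omega(a)$. This follows from~\eqref{eq:vander}.
\item[(ii)] If $h$ is a variable of $\omega$, then $E_\omega$ has no pole at $h$, and $E_\omega(h)=\omega(h)I$. Indeed,
\[
E_\omega-\omega(h)I=\adj(\Lambda_\omega)\big(\Lambda'_\omega-\omega(h)\Lambda_\omega\big)/D_\omega .
\]
The numerator is divisible by $(X-h)^N$ by (C3), whereas $\deg D_\omega<N$.
\end{itemize}

\emph{Separating conflicting views.} Let $\omega,\omega'$ conflict on $h$, with $r_\omega,r_{\omega'}\ge1$. Define
\[
D_{\omega,\omega'}=\det\big(D_\omega D_{\omega'}\,(E_\omega\otimes I-I\otimes E_{\omega'})\big).
\]
The matrix has order at most $B^2$, and its entries are polynomials of degree at most $2N+4SN\le6SN$. So $D_{\omega,\omega'}$ is a polynomial of degree at most $6N^2$. It is nonzero, because by (ii) the rational function $\det(E_\omega\otimes I-I\otimes E_{\omega'})$ takes the value $\pm1$ at $h$.

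Together, the polynomials $D_\omega$ and $D_{\omega,\omega'}$ have at most
\[
8S\cdot N+32S^2\cdot6N^2\le200S^2N^2=3200S^8K^4<p/2
\]
roots. Choose a light point $a$ that is not among them. If conflicting views $\omega,\omega'$ had a common element in their supports at $a$, then by (i) the matrices $E_\omega(a)$ and $E_{\omega'}(a)$ would have a common eigenvalue. This would force $D_{\omega,\omega'}(a)=0$. Hence conflicting views have disjoint supports at $a$. A light point with this disjointness property can be found by trying all $p$ points.

\emph{Extraction.} Fix such a point $a$. For each $y$, each constraint has at most one view with $T(\omega,a,y)\ne0$. By (C1), if $T(a,y)=0$ then no constraint has such a view. Otherwise every constraint has exactly one, and its entry equals $T(a,y)$. These $S$ views do not conflict, so they define a satisfying assignment $\alpha_y$.

Let $c_y$ be the representative of $T(a,y)$ of least absolute value. Since $a$ is light, $S\sum_yc_y^2\le B$, and so $\sum_y|c_y|\le2K$. By (C2), each $T_\omega[1]$ is constant, so we may evaluate it at $a$ in place of $0$. This gives $\Dec(T)=\sum_{y:\,c_y\neq0}c_y\alpha_y$.
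\end{proof}

\section{Limits of Backdoors for Random Fourier Features}

We close by examining three restrictions in Theorem~\ref{thm:main}, working in the original units.

\paragraph{Challenges must be spread.} Suppose that $\cP$ is supported on polynomially many known balls of radius $r$. An adversary can query their centers, and answer every challenge with a perturbation only $r$ larger than that of the key holder. So some spread condition is necessary.

\paragraph{Short combinations cannot be excluded.} For every distribution of frequencies, the function $v\mapsto(\E|\chi(\ip gv)-1|^2)^{1/2}$ is even and subadditive. So a signed sum of a few accurate periods is a period. An adversary who could make queries after seeing the challenge $x$ would write $x=x_1+x_2-x_3$, activate the three terms toward one target, and combine the answers. This is why the oracle is withdrawn in Definition~\ref{def:nr}.

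\paragraph{Off the grid, perturbations must be dense.} Once the input has a little continuous noise, no undetectable choice of coins lets a sparse perturbation reach a constant score.

\begin{proposition}\label{prop:dense}
For every constant $\tau\in(0,1)$ there are constants $r_0,c_1>0$ with the following property. Let the coins be indistinguishable from those of $\Train$. Then, with probability $1-\negl(d)$ over the coins, for every unit vector $w$ and every $y\in\cX$,
\[
\Pr_{x\sim\cN(y,\,r_0^2I_d/d)}\Big[\exists\,\tilde x\in\cX^+:\ \|\tilde x-x\|_0\le\frac{c_1d}{\log d}\ \text{ and }\ |f_w(\tilde x)|\ge\tau\Big]\le e^{-\Omega(d)}.
\]
\end{proposition}

\begin{proof}
Let $G$ be the matrix with rows $g_i$. Honest coins satisfy $\|G\|_{\mathrm{op}}\le2\sqrt m$ and $\min_i\|g_i\|^2\ge d/2$ except with negligible probability. Both conditions can be tested efficiently, so the same is true of the given coins.

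By the first condition, $f_w$ is $18$-Lipschitz. Averaging over the noise multiplies feature $i$ by $\exp(-2\pi^2r_0^2\|g_i\|^2/d)$. By the second condition, every fixed shift $u$ therefore has $|\E f_w(x+u)|\le\sqrt2e^{-\pi^2r_0^2}$, which is at most $\tau/4$ for large $r_0$. Gaussian concentration gives $\Pr[|f_w(x+u)|\ge\tau/2]\le e^{-\Omega(d)}$.

Except with probability $e^{-\Omega(d)}$, we have $\|x\|\le2R$, so every relevant shift has norm at most $4R$. The $k$-sparse vectors of norm at most $4R$ have a $(\tau/36)$-net of size $d^{O(k)}$. For $k\le c_1d/\log d$ with $c_1$ small, a union bound over this net and the Lipschitz bound complete the proof.
\end{proof}

We do not know whether the grid spacing can be reduced below order $\sqrt{\log d}$, or whether a comparable theorem holds for non-periodic activations such as ReLU.

\end{document}
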